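# Necessary and Sufficient Conditions for Prescribed Time Output Formation Tracking of Heterogeneous Linear Multi-agent Systems with Matched Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when heterogeneous linear followers can hold a time-varying output formation around a leader with unknown input, exactly and from a prescribed time onward. The graph is fixed and directed, and the leader's neighbors receive its state. The uncertainties are matched, all bounds are known, and each input gain varies arbitrarily in a known compact convex set. First, a distributed observer and a local state feedback are shown to solve the problem if the graph is rooted at the leader and each follower satisfies three subspace conditions. Full actuation, controllability and solvable regulator equations are not assumed. Then these conditions are proved necessary for every protocol. A corresponding criterion is obtained when finite-gain internal stability is also required, for nonsingular input gains or a sufficiently large state-matrix uncertainty bound. Last, for partial measurements and finite-dimensional feedback that is locally bounded from the prescribed time onward, strong observability is shown to be exactly the additional condition for solvability at every uncertainty level.

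**Keywords:** formation tracking; prescribed time control; heterogeneous multi-agent systems; controlled invariant subspaces; strong observability.

## 1. Introduction

Teams of aircraft, ships and satellites are often required to move in formation, and their members seldom share the same dynamics. Output formation tracking of heterogeneous multi-agent systems (MAS) has therefore been widely studied. For a leader with unknown input, asymptotic tracking can be obtained from the regulator equations together with an input matching condition [1].

Many tasks also have a deadline, which motivates prescribed time control [2]. An, Wang, Fan, Liu and Wang [3, Theorem 2] achieved prescribed time formation tracking despite an unknown leader input and uncertain state and input matrices. Their theorem assumes an undirected graph, solvable regulator equations, measured states, and diagonal input uncertainty of size less than one. It also assumes that every input matrix has full row rank, which excludes even a double integrator. The design uses a graph eigenvalue and unbounded gains.

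Later work relaxed some of these restrictions. Zuo et al. [4] treated directed graphs with exact models and an autonomous leader. Their necessary and sufficient condition concerns one linear controller structure. It is again equivalent to full row rank of the input matrix, together with full column rank of the measurement matrix for output feedback. Shi et al. [5] gave an output feedback protocol on directed graphs, and Peng et al. [6] regulated a single linear plant by periodic delayed feedback. Cao et al. [7] obtained fixed time regulation of controllable agents under communication attacks, with exact models and an autonomous leader. Nematollahi et al. [8] allowed unknown leader motion and unknown bounds for minimum-phase followers, with a residual output error.

On the other hand, the geometric theory of model following and disturbance decoupling [9,10] explains when a known linear system can reproduce the response of another, and a cooperative nonlinear version appears in [11]. The subspaces used below, and the form of condition (C2), come from that theory. To our knowledge, no earlier result decides which uncertain networks admit a prescribed time formation protocol of any kind.

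This paper answers that question for fixed graphs and matched uncertainties with known bounds. The contributions are as follows.

(1) The structural assumptions of [3] are replaced by necessary and sufficient conditions (Theorem 3). Necessity holds for arbitrary nonlinear and time-varying protocols. The criterion with internal stability is exact if the input gains are nonsingular, as in [3], or if the state-matrix uncertainty bound exceeds an explicit threshold.

(2) An explicit protocol works whenever the conditions hold (Theorems 1 and 2). It covers underactuated followers and non-diagonal or singular input gains. One version is time-invariant and locally bounded, and uses an upper bound on one graph constant. The other uses a time-varying observer gain and no global graph information.

(3) For partial measurements, strong observability is exactly the extra condition for solvability at every uncertainty level, among finite-dimensional protocols that are locally bounded from the deadline onward (Theorem 4).

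Section 2 formulates the problem and collects lemmas. Section 3 contains the design and the necessity proofs. Examples are given in Section 4, and Section 5 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean or induced norm, and $B^+$ is the Moore–Penrose inverse. $\operatorname{Sgn}(x)=\{x/\|x\|\}$ for $x\ne0$, and $\operatorname{Sgn}(0)$ is the closed unit ball. The letter $c$ denotes positive constants that may change from line to line. Differential relations hold almost everywhere.

## 2. Preliminaries and Problem Formulation

### 2.1. Graph Theory

The leader is agent $0$ and the followers are $1,\dots,N$. The weight $a_{ij}\ge0$ is positive exactly when follower $i$ receives information from agent $j\neq i$. The graph is *rooted* if a directed path leads from the leader to every follower.

For a rooted graph, put $p_{ij}=a_{ij}/\sum_{l=0}^Na_{il}$, $P=[p_{ij}]_{i,j=1}^N$ and $H=I-P$. The substochastic matrix $P$ has spectral radius less than one, so $H^{-1}=\sum_{l\ge0}P^l$. Hence $\varpi^\top=\mathbf 1^\top H^{-1}$ has entries $\varpi_i\ge1$. Write $\varrho=\sum_i\varpi_i$.

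### 2.2. Problem Formulation

Follower $i$, with $x_i\in\mathbb R^{n_i}$ and $u_i\in\mathbb R^{m_i}$, obeys

$$\dot x_i=A_ix_i+B_i\big(N_i(t)x_i+G_i(t)u_i+d_i(t)\big),\qquad y_i=C_ix_i. \tag{1}$$

The leader and the formation offset $h_i$ are generated by

$$\dot x_0=A_0x_0+B_0u_0,\quad y_0=C_0x_0,\qquad \dot{\tilde h}_i=A_{hi}\tilde h_i,\quad h_i=C_{hi}\tilde h_i. \tag{2}$$

Follower $i$ knows $\tilde h_i$, and receives $x_0$ if $a_{i0}>0$. Except in Section 3.4, it also measures $x_i$. The following assumption holds throughout.

**Assumption 1.** $C_0\ne0$. The unknown signals are measurable and satisfy $\|N_i(t)\|\le\bar N$, $\|d_i(t)\|\le\bar d$, $\|u_0(t)\|\le\bar u$ and $G_i(t)\in\mathcal G_i$. The constants $\bar N\ge0$, $\bar d>0$, $\bar u>0$ and the nonempty compact convex sets $\mathcal G_i\subset\mathbb R^{m_i\times m_i}$ are known.

The model of [3] is the case $G_i=I+M_i$ with $M_i$ diagonal and $\|M_i\|\le\bar M<1$, after renaming $(I+M_i)d_i$ as $d_i$. Define

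$$v_i=\begin{bmatrix}x_0\\ \tilde h_i\end{bmatrix},\quad S_i=\begin{bmatrix}A_0&0\\0&A_{hi}\end{bmatrix},\quad E_i=\begin{bmatrix}B_0\\0\end{bmatrix},\quad Q_i=[C_0\ \ C_{hi}].$$

Then $\dot v_i=S_iv_i+E_iu_0$, and the formation error is $\bar e_i=y_i-y_0-h_i=C_ix_i-Q_iv_i$.

A *protocol* is any rule that, for all initial states and admissible signals, yields a nonempty set of trajectories on $[0,\infty)$ with inputs bounded on bounded intervals. It must respect the graph. The necessity proofs use only one consequence of this: the possible trajectories of a follower that cannot be reached from the leader do not depend on the leader. Fix $T>0$.

**Problem 1.** Find a protocol such that every trajectory satisfies $\bar e_i(t)=0$ for all $t\ge T$ and all $i$.

**Problem 2.** Solve Problem 1 with internal stability. That is, whenever all initial states have norm at most $r$,

$$\|x_i(t)\|\le\beta(r,t)+c\sup_{0\le\tau\le t}\big(\|v_i(\tau)\|+\|u_0(\tau)\|\big),\qquad t\ge T, \tag{3}$$

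where $c$ and $\beta$ do not depend on the trajectory, and $\beta(r,t)$ decreases to $0$ as $t\to\infty$.

Problem 1 is the objective of [3]. Let $\mathcal R_i$ be the reachable subspace of $(A_i,B_i)$. For a subspace $\mathcal V\subset\mathbb R^{n_i}$, consider the following conditions.

* **(C1)** $\mathcal R_i+\mathcal V=\mathbb R^{n_i}$.
* **(C2)** There is a matrix $X_i$ with $C_iX_i=Q_i$ and $\operatorname{im}[X_iS_i-A_iX_i\ \ \ X_iE_i]\subset\mathcal V+\operatorname{im}B_i$.
* **(C3)** $\operatorname{im}B_i\subset\mathcal V+\operatorname{im}(B_iG)$ for every $G\in\mathcal G_i$.
* **(C3′)** $\operatorname{im}B_i=\operatorname{im}(B_iG)$ for every $G\in\mathcal G_i$.

### 2.3. Related Lemmas

For a triple $(A,B,C)$, a subspace $\mathcal V\subset\ker C$ is *output-nulling* if $A\mathcal V\subset\mathcal V+\operatorname{im}B$. Equivalently, $(A+BF)\mathcal V\subset\mathcal V$ for some $F$. Let $\mathcal V^*=\mathcal V^*(A,B,C)$ be the largest such subspace. Let $\mathcal V^g$ be the largest one for which $F$ can also make $(A+BF)|_{\mathcal V}$ Hurwitz. For $(A_i,B_i,C_i)$ they are written $\mathcal V_i^*$ and $\mathcal V_i^g$.

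**Lemma 1** [10, Chapters 4 and 5]. One has $\mathcal V^*\cap\operatorname{im}B\subset\mathcal V^g\subset\mathcal V^*$. For some $F$, the map $A+BF$ leaves both subspaces invariant, is Hurwitz on $\mathcal V^g$, and induces on $\mathcal V^*/\mathcal V^g$ a map $Z$ whose eigenvalues have nonnegative real parts.

**Lemma 2.** Let $e$ be absolutely continuous on an interval of positive length, with $Ce=0$ and $\dot e-Ae\in\mathcal V^*+\operatorname{im}B$. Then $e(t)\in\mathcal V^*$ throughout the interval.

*Proof.* Let $\mathcal U\subset\ker C$ be the span of $\mathcal V^*$ and all values of $e$. Since $\dot e\in\mathcal U$, we have $Ae(t)\in\mathcal U+\operatorname{im}B$ almost everywhere, and everywhere by continuity. So $\mathcal U$ is output-nulling and equals $\mathcal V^*$. ∎

The next lemma is a tool adapted from Korobov's controllability function method [12]; see [13] for another static feedback with a prescribed settling time. Let $(A,B)$ be controllable of order $\nu\geq1$, and let $T_2>0$. For $0\le\theta<T_2$, put

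$$g(\theta)=\frac{\theta}{(T_2-\theta)^{2\nu+1}},\qquad W(\theta)=\int_0^\theta g(\theta-\tau)e^{-A\tau}BB^\top e^{-A^\top\tau}d\tau .$$

**Lemma 3.** For $z\ne0$, the equation $z^\top W(\theta)^{-1}z=1$ has a unique solution $\theta(z)\in(0,T_2)$. Define

$$s(z)=B^\top W(\theta(z))^{-1}z,\qquad k(z)=\tfrac12g(\theta(z))\|s(z)\|,$$

with $s(0)=0$ and $k(0)=\limsup_{z\to0}k(z)$. Then $k$ is bounded on bounded sets. Suppose further that

$$\dot z=Az+Bw+\omega,\qquad s(z)^\top w\le-k(z)\|s(z)\|,\qquad\|\omega\|\le\bar\omega. \tag{4}$$

Then $\|z(t)\|$ has a bound depending only on $\bar\omega$ and on a bound for $\|z(0)\|$. If $\omega=0$ for $t\ge t_1$, then $z(t)=0$ for $t\ge t_1+T_2$.

*Proof.* We have $g(0)=0$ and $g'\ge g/T_2$. Differentiation and integration by parts give, for $\theta>0$,

$$W'\ge W/T_2>0,\qquad AW+WA^\top=g(\theta)BB^\top-W'. \tag{5}$$

Each component of $\sigma\mapsto B^\top e^{-\varepsilon A^\top\sigma}p$ solves the scalar linear equation of order $\nu$ whose characteristic polynomial is that of $-\varepsilon A$. The $L^2(0,1)$ norm of a solution is continuous and positive as $\varepsilon$ ranges over $[0,T_2]$ and the initial data range over the unit sphere. By compactness and rescaling,

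$$\int_0^\varepsilon\|B^\top e^{-A^\top\tau}p\|^2d\tau\ge c\sum_{j=0}^{\nu-1}\varepsilon^{2j+1}\|B^\top(A^\top)^jp\|^2,\qquad 0<\varepsilon\le T_2 .$$

The right side is at least $c\varepsilon\|B^\top p\|^2$. By controllability it is also at least $c\varepsilon^{2\nu-1}\|p\|^2$.

For $\theta\le T_2/2$ take $\varepsilon=\theta/2$, so that $g(\theta-\tau)\ge c\theta$ for $\tau\in[0,\varepsilon]$. For $\theta\ge T_2/2$ take $\varepsilon=(T_2-\theta)/2$, so that $g(\theta-\tau)\ge c\varepsilon^{-2\nu-1}$ there. Thus

$$p^\top W(\theta)p\ge\begin{cases}c\,\theta^2\|B^\top p\|^2,&\theta\le T_2/2,\\ c\,(T_2-\theta)^{-2}\|p\|^2,&\theta\ge T_2/2.\end{cases} \tag{6}$$

Consequently $z^\top W(\theta)^{-1}z$ decreases strictly from $\infty$ to $0$, which defines $\theta(z)$. By the implicit function theorem, $\theta$ is $C^1$ for $z\ne0$. With $\theta(0)=0$, its sublevel sets are the ellipsoids $z^\top W(\theta_0)^{-1}z\le1$. These shrink to the origin as $\theta_0\to0$ and exhaust $\mathbb R^\nu$ as $\theta_0\to T_2$.

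Now let $p=W(\theta(z))^{-1}z$, so that $p^\top Wp=1$. The first line of (6) gives $\|s\|\le c/\theta$ near the origin, where $g(\theta)\le c\theta$. Hence $k$ is bounded on bounded sets.

Differentiating $z^\top W^{-1}z=1$ and using (4) and (5) gives, for $z\ne0$,

$$\dot\theta=-1+\frac{g(\theta)\|s\|^2+2s^\top w+2p^\top\omega}{p^\top W'p}\le-1+2T_2\|p\|\|\omega\| .$$

By (6), $\|p\|\le c(T_2-\theta)$ for $\theta\ge T_2/2$. So $\dot\theta<0$ whenever $\theta$ is close enough to $T_2$, depending only on $\bar\omega$. This bounds $z$. If $\omega=0$, then $\dot\theta\le-1$ whenever $\theta>0$, and the last claim follows from $\theta<T_2$. ∎

## 3. Main Result

The observer and the controller are constructed first. Their hypotheses are then proved necessary, and partial measurements are treated last. Split the prescribed time as $T=T_1+T_2$ with $T_1,T_2>0$.

The feedback laws are differential inclusions. They are measurable in time, upper semicontinuous in the state, and have nonempty compact convex values. They are locally bounded except for certain gains as $t\uparrow T_1$. Local solutions therefore exist [14], and all estimates below apply to every solution.

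### 3.1. The Design of the Prescribed Time Observer

With $\xi_0=x_0$ and $\alpha=\|B_0\|\bar u$, follower $i$ runs

$$\dot\xi_i=A_0\xi_i-f_i,\qquad f_i\in\big(\alpha+\phi(t,\|\eta_i\|)\big)\operatorname{Sgn}(\eta_i),\qquad\eta_i=\sum_{j=0}^Np_{ij}(\xi_i-\xi_j). \tag{7}$$

All followers use the same one of the following gains. The first requires a known number $\bar\varrho\ge\varrho$:

$$\phi(t,r)=\|A_0\|\bar\varrho r+\frac{\pi}{T_1}\Big((\bar\varrho r)^{1/2}+(\bar\varrho r)^{3/2}\Big). \tag{8a}$$

The second requires no global graph information:

$$\phi(t,r)=\frac{T_1r}{(T_1-t)^2}\ \text{ for }t<T_1,\qquad\phi(t,r)=0\ \text{ for }t\ge T_1. \tag{8b}$$

The unit vector term follows [15,3], and the two gains are of the types used in [16] and [2].

**Theorem 1.** Suppose the graph is rooted. With either gain, $\xi_i(t)=x_0(t)$ for all $t\ge T_1$. On $[0,T_1]$, the signals $\xi_i$ and $f_i$ are bounded uniformly over admissible $u_0$ and bounded sets of initial states.

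*Proof.* From (2) and (7),

$$\dot\eta_i=A_0\eta_i-f_i+\sum_{j=1}^Np_{ij}f_j-p_{i0}B_0u_0 .$$

Let $r_i=\|\eta_i\|$. Where $r_i>0$, the terms containing $\alpha$ cancel because $\sum_{j=0}^Np_{ij}=1$. This leaves

$$\dot r_i\le\|A_0\|r_i-\phi(t,r_i)+\sum_{j=1}^Np_{ij}\phi(t,r_j).$$

The inequality also holds almost everywhere on $\{r_i=0\}$, where $\dot r_i=0$ and the right side is nonnegative. Choose $V=\sum_i\varpi_ir_i$. Since $\varpi^\top H=\mathbf 1^\top$ and $\max_ir_i\ge V/\varrho$,

$$\dot V\le\|A_0\|V-\sum_i\phi(t,r_i)\le\|A_0\|V-\phi(t,V/\varrho). \tag{9}$$

Under (8a), it follows that $\frac{d}{dt}\,2\arctan\sqrt V\le-\pi/T_1$ while $V>0$. So $V$ is nonincreasing and vanishes from $T_1$ on.

Under (8b), for $t<T_1$,

$$V(t)\le V(0)\exp\Big(\|A_0\|t-\frac{t}{\varrho(T_1-t)}\Big).$$

So each $f_i$ is bounded, and the solution extends to $T_1$ with $V(T_1)=0$. By (9), $V$ then remains zero.

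Finally, the stacked vector of the $\eta_i$ is the image of the stacked vector of the $\xi_i-x_0$ under the invertible matrix $H\otimes I$. All claims follow. ∎

### 3.2. The Design of the Prescribed Time Formation Controller

The controller steers the state error into a subspace that is invisible at the output. The index $i$ is omitted in the construction.

Let $\mathcal V$ be an output-nulling subspace satisfying (C1)–(C3), and take $X$ from (C2). Since $CX=Q\ne0$, the subspace $\mathcal V$ is proper. Choose $F$ with $(A+BF)\mathcal V\subset\mathcal V$, and a matrix $\Pi$ of full row rank with kernel $\mathcal V$. Define $\bar A,\bar B,D,U,U_0$ by

$$\bar A\Pi=\Pi(A+BF),\quad\bar BD=\Pi B,\quad\bar BU=\Pi(XS-AX),\quad\bar BU_0=\Pi XE, \tag{10}$$

where $\bar B$ has full column rank and $D$ has full row rank. The matrices $U$ and $U_0$ exist by (C2). By (C1), the pair $(\bar A,\bar B)$ is controllable. Let $s$ and $k$ be the functions of Lemma 3 for this pair.

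By (C3), $DG$ has full row rank for every $G\in\mathcal G$. Hence

$$\gamma=\min\{\|G^\top D^\top s\|:\ G\in\mathcal G,\ \|s\|=1\}>0 .$$

For $s\ne0$, let $\psi(s)$ be the point of least norm in the compact convex set $\{G^\top D^\top s:G\in\mathcal G\}$. It depends continuously on $s$, and the projection inequality gives

$$s^\top DG\,\frac{\psi(s)}{\|\psi(s)\|}\ge\|\psi(s)\|\ge\gamma\|s\|\qquad\text{for all }G\in\mathcal G. \tag{11}$$

Let $\Psi(s)=\{\psi(s)/\|\psi(s)\|\}$ for $s\ne0$, and let $\Psi(0)$ be the closed unit ball. With $\hat v=\operatorname{col}(\xi,\tilde h)$, $e=x-X\hat v$ and $z=\Pi e$, the controller is

$$u\in-\frac{\rho+k(z)}{\gamma}\,\Psi(s(z)),\qquad\rho=\|DFe+U\hat v\|+\|D\|(\bar N\|x\|+\bar d)+\|U_0\|\bar u. \tag{12}$$

**Theorem 2.** Suppose the graph is rooted.

(a) If each follower has an output-nulling subspace $\mathcal V_i$ satisfying (C1)–(C3), then (7) and (12) solve Problem 1. Moreover, $\|u_i\|\le c(1+\|x_i\|+\|v_i\|)$ for $t\ge T$.

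(b) If each follower satisfies (C3′), and (C1) and (C2) with $\mathcal V_i^g$, then the $\mathcal V_i$ can be chosen so that (7) and (12) solve Problem 2.

*Proof.* (a) From (1), (7) and (10),

$$\dot z=\bar Az+\bar B(DGu+\Delta)+\omega,$$

where

$$\Delta=D(N(t)x+d-Fe)-U\hat v-U_0u_0,\qquad\omega=\Pi X\operatorname{col}(f+B_0u_0,\,0).$$

Since $\|\Delta\|\le\rho$, (11) and (12) give $s^\top(DGu+\Delta)\le-k\|s\|$. By Theorem 1, $\omega$ is bounded on $[0,T_1]$. It vanishes afterwards, because $\xi=x_0$ implies $f=-B_0u_0$.

By Lemma 3, $z$ and $k(z)$ are bounded. Thus $u$ grows at most linearly in $(x,\hat v)$, and Gronwall's inequality excludes finite escape. These estimates are uniform, so $\|e(T)\|$ is bounded in terms of the number $r$ in Problem 2.

Lemma 3 also gives $z=0$ for $t\ge T$. Then $\hat v=v$ and $e\in\mathcal V\subset\ker C$, so $\bar e=Ce=0$. The input bound follows from (12).

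(b) Take $F$ from Lemma 1, and an inner product on $\mathcal V^g$ with $\langle(A+BF)x,x\rangle<0$ for $x\ne0$. Let $\mathcal V$ be the orthogonal complement of $\mathcal V^g\cap\operatorname{im}B$ in $\mathcal V^g$. Then

$$\mathcal V\oplus\operatorname{im}B=\mathcal V^g+\operatorname{im}B .$$

So $\mathcal V$ is output-nulling and inherits (C1) and (C2), while (C3′) gives (C3). Build (12) from this subspace.

Let $\Theta$ be the projection of $\mathcal V\oplus\operatorname{im}B$ onto $\mathcal V$ along $\operatorname{im}B$. On $\mathcal V^g$ it is the orthogonal projection. Hence, for nonzero $x\in\mathcal V$,

$$\langle\Theta Ax,x\rangle=\langle\Theta(A+BF)x,x\rangle=\langle(A+BF)x,x\rangle<0,$$

and $\Theta A|_{\mathcal V}$ is Hurwitz. For $t\ge T$ we have $e\in\mathcal V$, so

$$\dot e=\Theta\dot e=\Theta Ae+\Theta(AX-XS)v-\Theta XEu_0 .$$

Together with $x=e+Xv$ and the bound on $e(T)$, this proves (3). ∎

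**Remark 1.** With (8a), the whole protocol is time-invariant and locally bounded. It needs no clock, and it restores the formation within time $T$ after any jump of the states.

### 3.3. The Necessity of the Solvability Conditions

The following theorem is the main result.

**Theorem 3.** Let Assumption 1 hold and let $T>0$.

(a) Problem 1 is solvable if and only if the graph is rooted and every follower satisfies (C1)–(C3) with $\mathcal V=\mathcal V_i^*$.

(b) Suppose that, for each $i$, either (C3′) holds or $\bar N\ge\|A_i\|\|B_i^+\|$. Then Problem 2 is solvable if and only if the graph is rooted and every follower satisfies (C3′), and (C1) and (C2) with $\mathcal V=\mathcal V_i^g$.

*Proof.* Sufficiency is Theorem 2. For necessity, take any protocol solving Problem 1. Since $C_0\ne0$, changing $x_0(0)$ can change $y_0(T)$. A follower that cannot be reached from the leader cannot match both values, so the graph is rooted.

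Now fix a follower and omit its index. Unless otherwise stated, $N(t)$, $d$ and $u_0$ are zero and $G$ is constant.

*Step 1: (C1) for $\mathcal V^*$.* Take $v=0$ and any $x(0)$. Lemma 2 gives $x(T)\in\mathcal V^*$, while $x(T)-e^{AT}x(0)\in\mathcal R$. Since $e^{AT}$ is invertible, (C1) follows.

*Step 2: (C2) for $\mathcal V^*$.* Let $\mathcal Z$ be the largest output-nulling subspace of the triple

$$\big(\operatorname{diag}(A,S),\ \operatorname{col}(B,0),\ [C\ \ {-Q}]\big).$$

The subspace $\{x:(x,0)\in\mathcal Z\}$ contains $\mathcal V^*$ and is output-nulling for $(A,B,C)$, so it equals $\mathcal V^*$. By Lemma 2, $(x(T),v(T))\in\mathcal Z$, and $v(T)=e^{ST}v(0)$ is arbitrary. Therefore, for some matrix $X$,

$$\mathcal Z=\{(x,v):x-Xv\in\mathcal V^*\}.$$

As $\mathcal Z$ is output-nulling, $CX=Q$ and $\operatorname{im}(XS-AX)\subset\mathcal V^*+\operatorname{im}B$. For any $u_0$, the error $e=x-Xv$ satisfies

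$$\dot e=Ae+(AX-XS)v+BGu-XEu_0. \tag{13}$$

Let $K\subset[T,T+1]$ be closed, nowhere dense and of positive measure. Take $u_0=a$ on $K$ and $u_0=0$ elsewhere, where $\|a\|\le\bar u$. On each component interval of $(T,T+1)\setminus K$, Lemma 2 gives $(x,v)\in\mathcal Z$. By density and continuity, $e\in\mathcal V^*$ on all of $[T,T+1]$. Hence $\dot e\in\mathcal V^*$ at almost every point of $K$, and (13) gives $XEa\in\mathcal V^*+\operatorname{im}B$. This proves (C2).

*Step 3: (C3) for $\mathcal V^*$.* Fix $G\in\mathcal G$ and take $v=0$. Let $d=a$ on $K$ and $d=0$ elsewhere, where $\|a\|\le\bar d$. The same density argument shows that $x$ stays in $\mathcal V_G=\mathcal V^*(A,BG,C)\subset\mathcal V^*$ on $[T,T+1]$. At almost every point of $K$,

$$Ba=\dot x-Ax-BGu\in\mathcal V_G+\operatorname{im}(BG).$$

This proves (C3) and completes (a). In the remaining steps, the protocol solves Problem 2.

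*Step 4: (C3′).* Suppose (C3′) fails for some $G$. Choose a nonzero $w\in\operatorname{im}B$ orthogonal to $\operatorname{im}(BG)$, and set

$$N(t)=-\frac{B^\top ww^\top A}{\|B^\top w\|^2}.$$

Since $\|w\|\le\|B^+\|\|B^\top w\|$, this matrix has norm at most $\|A\|\|B^+\|\le\bar N$. It makes $w^\top x$ constant for every input. With $v=0$ and $x(0)=w$, this contradicts (3).

*Step 5: (C1) for $\mathcal V^g$.* If $\mathcal V^g=\mathcal V^*$, nothing remains to be proved. Otherwise, let $\Gamma$ be the quotient map of $\mathcal V^*+\operatorname{im}B$ by $\mathcal V^g+\operatorname{im}B$. By Lemma 1, its range can be identified with $\mathcal V^*/\mathcal V^g$, and $\Gamma Ae=Z\Gamma e$ for $e\in\mathcal V^*$.

For every admissible $u_0$, Step 2 and Lemma 2 applied to (13) give $e\in\mathcal V^*$ for $t\ge T$. Thus $\chi=\Gamma e$ obeys

$$\dot\chi=Z\chi+L_1v+L_2u_0\quad(t\ge T),\qquad L_1=\Gamma(AX-XS),\quad L_2=-\Gamma XE. \tag{14}$$

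The control input does not appear in (14). If $v=0$, then (3) forces $\chi\to0$. Since $Z$ has no eigenvalue with negative real part, $\chi(T)=0$. So $x(T)\in\mathcal V^g$, and (C1) follows as in Step 1.

*Step 6: (C2) for $\mathcal V^g$.* It suffices to find $\Xi$ with

$$\Xi S-Z\Xi=L_1,\qquad\Xi E=L_2. \tag{15}$$

Indeed, write $\Xi=\Gamma X'$ with $\operatorname{im}X'\subset\mathcal V^*$, and put $\tilde X=X+X'$. Then $C\tilde X=Q$, $\Gamma(\tilde XS-A\tilde X)=0$ and $\Gamma\tilde XE=0$, which is (C2).

Suppose (15) has no solution. By the Fredholm alternative for the trace pairing, there are $Y_1,Y_2$ such that

$$Y_1Z=SY_1+EY_2,\qquad\operatorname{tr}J\ne0,\qquad J=L_1Y_1+L_2Y_2. \tag{16}$$

Put $Z$ in complex Jordan form. For some Jordan block $\lambda I+\mathcal N$, of size $\kappa$, the corresponding diagonal block $J_1=\jmath J\iota$ has nonzero trace. Here $\iota$ and $\jmath$ are the inclusion and projection associated with the block. Let $p(\sigma)=e^{\mathcal N\sigma}p_0$, where $p_0$ is cyclic for $\mathcal N$. This polynomial has degree $\kappa-1$, and its coefficients form a basis of $\mathbb C^\kappa$.

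Every solution of

$$q'=\mathcal Nq+J_1p \tag{17}$$

is a polynomial. If one had degree less than $\kappa$, it would equal $Mp$ for a constant matrix $M$. Then (17) would give $J_1=M\mathcal N-\mathcal NM$, which has trace zero. Any two solutions differ by a polynomial of degree less than $\kappa$. So all solutions have the same leading term, of degree at least $\kappa$. Equivalence of norms, applied to the polynomials $\sigma\mapsto q(\ell\sigma)$, gives $c_0>0$ such that

$$\max_{-\ell\le\sigma\le0}\|q(\sigma)\|\ge c_0\ell^\kappa\qquad\text{for all }\ell\ge1\text{ and all solutions }q. \tag{18}$$

We now construct admissible leader motions for which (3) contradicts (18). For $\ell\ge\max\{1,T\}$ and $\tau\ge T+\ell$, put

$$\zeta(t)=\varepsilon e^{\lambda(t-\tau)}\iota\,p(t-\tau),\qquad v=Y_1\zeta,\qquad u_0=Y_2\zeta,\qquad0\le t\le\tau,$$

and continue with $u_0=0$ afterwards. Since $\dot\zeta=Z\zeta$, (16) shows that the real and imaginary parts both solve $\dot v=Sv+Eu_0$. There is a fixed $\varepsilon_0>0$ such that they are admissible, with $\|v(0)\|\le1$, whenever $\|\zeta\|\le\varepsilon_0$ on $[0,\tau]$. Keep all other initial states fixed, so that one value of $r$ serves in (3).

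Run the protocol once for each part, and combine the two responses into a complex $\chi$. By the linearity of (14),

$$\jmath\chi(t)=\varepsilon e^{\lambda(t-\tau)}q(t-\tau),\qquad T\le t\le\tau,$$

for some solution $q$ of (17). By (3),

$$\|\jmath\chi(t)\|\le c\Big(\beta(r,t)+\sup_{[0,t]}\|\zeta\|\Big). \tag{19}$$

If $\operatorname{Re}\lambda=0$, take $\tau=2\ell$ and $\varepsilon=\varepsilon_1\ell^{1-\kappa}$. For a small fixed $\varepsilon_1$, we have $\|\zeta\|\le\varepsilon_0$. The right side of (19) is then bounded independently of $\ell$. Hence $\|q\|\le c\ell^{\kappa-1}$ on $[-\ell,0]$.

If $\mu=\operatorname{Re}\lambda>0$, then

$$\sup_{\sigma'\le\sigma}e^{\mu\sigma'}\|p(\sigma')\|\le c\,e^{\mu\sigma}(1+|\sigma|)^{\kappa-1}\qquad(\sigma\le0).$$

So a small fixed $\varepsilon$ is admissible for every $\tau$. Choose $\tau$ so large that $\beta(r,\tau-\ell)\le e^{-\mu\ell}$. Then (19) again gives $\|q\|\le c\ell^{\kappa-1}$ on $[-\ell,0]$.

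In both cases $c$ is independent of $\ell$, which contradicts (18) for large $\ell$. Therefore (15) is solvable. ∎

**Remark 2.** The subspace conditions do not involve $T$, and (C2) is a linear equation in $X_i$. The usual hypotheses of controllability, solvable regulator equations and $\operatorname{im}(X_iE_i)\subset\operatorname{im}B_i$ are (C1) and (C2) with $\mathcal V=0$. Under the assumptions of [3], these and (C3′) hold. Theorem 2 therefore recovers the tracking conclusion of [3], now on every rooted directed graph.

### 3.4. The Design with Partial Measurements

Suppose follower $i$ measures only $y_i^m=C_i^mx_i$. The triple $(A_i,B_i,C_i^m)$ is *strongly observable* if $\mathcal V^*(A_i,B_i,C_i^m)=0$.

Call a protocol *regular* if it has the form $(\dot x_c,u)\in\mathcal K(t,x_c,y_c)$, where $x_c$ stacks finite-dimensional controller states and $y_c$ stacks $x_0$, the $\tilde h_j$ and the $y_j^m$, and if it has two further properties:

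* Every solution on a compact interval $[0,t_1]$ extends to $[0,\infty)$.
* The $u$-component of $\mathcal K$ is locally bounded on $\{t\ge T\}$.

Gains may still be unbounded before $T$.

**Theorem 4.** Problem 1 is solvable by a regular protocol for every $\bar N$ if and only if the conditions of Theorem 3(a) hold and every $(A_i,B_i,C_i^m)$ is strongly observable. The same is true of Problem 2 with the conditions of Theorem 3(b). The protocol may depend on $\bar N$.

The estimator below joins a prescribed time observer in the manner of [17] to a variable-gain Levant differentiator [18,19]. Output feedback based on such differentiators appears in [20].

*Proof. Sufficiency.* Omit the index $i$. By Morse's canonical form [21], a strongly observable triple is equivalent, under coordinate changes, state feedback and output injection, to integrator chains whose first coordinates are measured and whose inputs enter only the last equations. So the state of (1) splits into chains

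$$\dot\chi_l=\chi_{l+1}+O_ly^m\quad(1\le l<\kappa),\qquad\dot\chi_\kappa=\varphi .$$

Here the rows $O_l$ are known, $\chi_1$ is a linear function of $y^m$, and $|\varphi|\le c_1(1+\|x\|+\|u\|)$ with $c_1>0$ known. For each chain, let $\sigma=\hat\chi-\chi$ and use

$$\dot{\hat\chi}_l=\hat\chi_{l+1}+O_ly^m-\mu_l\quad(l<\kappa),\qquad\dot{\hat\chi}_\kappa=-\mu_\kappa,$$

$$\mu_l=\frac{k_l\sigma_1}{(T_1-t)^l}\ \ (t<T_1),\qquad\mu_l\in\lambda_l\Lambda^{l/\kappa}|\sigma_1|^{1-l/\kappa}\operatorname{Sgn}(\sigma_1)\ \ (t\ge T_1).$$

Let $\hat x$ be the resulting estimate. Run (7), set $u=0$ for $t<T_1$, and afterwards use (12) with $\hat x$ in place of $x$. Take $\Lambda$ to be a smooth function of $(\hat x,\hat v)$ exceeding $c_1(2+\|\hat x\|+\|u\|)$ for all values $u$ of this law. Such a function exists because (12) is locally bounded.

For $t<T_1$, put $p_l=\sigma_l(T_1-t)^{l-\kappa-1}$ and $p_{\kappa+1}=-\varphi$. Then

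$$(T_1-t)\dot p_l=p_{l+1}+(\kappa+1-l)p_l-k_lp_1,\qquad1\le l\le\kappa .$$

This system is observable from $p_1$, so the $k_l$ can be chosen to make it Hurwitz in the time variable $-\ln(T_1-t)$. Its input $\varphi$ is bounded because $u=0$. Hence the $p_l$ and $\mu_l$ are bounded, and $\sigma(T_1)=0$.

For $t\ge T_1$ we use the following result [18,22]. For suitable $\lambda_l>0$, the inclusion

$$\dot p_l\in p_{l+1}-\lambda_l|p_1|^{1-l/\kappa}\operatorname{Sgn}(p_1)\quad(1\le l\le\kappa),\qquad p_{\kappa+1}\in[-1,1], \tag{20}$$

has a continuous positive definite strict Lyapunov function $V$ that is $C^1$ off the origin and homogeneous with weights $(\kappa,\dots,1)$. Homogeneity gives $|\nabla V(p)^\top p|\le cV(p)$.

While $\|\hat x-x\|\le1$, we have $|\varphi|\le\Lambda$. Then $p=\sigma/\Lambda$ satisfies (20) with the added term $-(\dot\Lambda/\Lambda)p$, so $\dot V\le c|\dot\Lambda/\Lambda|V$ wherever $p\ne0$. The coefficient is locally integrable. By Gronwall's inequality and continuation, $\hat x=x$ from $T_1$ on. The proof of Theorem 2 now applies from time $T_1$.

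*Necessity.* By Theorem 3, only strong observability remains to be proved. First, $\operatorname{im}B\not\subset\mathcal V^*$. Otherwise $\mathcal V^*$ would be $A$-invariant and contain $\mathcal R$, so (C1) would give $C=0$, contrary to $CX=Q\ne0$. Fix a unit vector $a$ with $\delta=\operatorname{dist}(Ba,\mathcal V^*)>0$.

If strong observability fails, there are $F$ and a nonzero solution of $\dot x^*=(A+BF)x^*$ with $C^mx^*\equiv0$. Let $\bar N\ge\max\{1,2\|F\|\}$. Take a closed-loop solution $x$ with $v$, $u_0$, $N(t)$ and $d$ zero and $G$ constant.

For large $b$, the function $x^b=x+bx^*$ satisfies $\|x^b\|\ge b\|x^*\|/2$ on $[0,T]$. It solves (1) there with the same input and the admissible uncertainty

$$N^b(t)=\frac{bFx^*(x^b)^\top}{\|x^b\|^2}.$$

The measurements are unchanged, so this is a closed-loop solution with the same controller states.

For $t>T$, continue it with $N^b=\pm a\,x^b(T)^\top/\|x^b(T)\|$. By the triangle inequality, the sign can be chosen so that

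$$\operatorname{dist}\big((A+BN^b)x^b(T),\mathcal V^*\big)\ge\delta\|x^b(T)\| .$$

By Lemma 2, $x^b$ and $\dot x^b$ lie in $\mathcal V^*$ for $t>T$. Hence

$$\operatorname{dist}\big((A+BN^b)x^b(t),\mathcal V^*\big)\le\|BG\|\|u(t)\| .$$

The point $(T,x_c(T),y_c(T))$ does not depend on $b$. By regularity, the right side is therefore bounded independently of $b$ as $t\downarrow T$. This contradicts $\|x^b(T)\|\to\infty$ as $b\to\infty$. ∎

## 4. Examples

The examples are computed exactly, and no numerical simulation is reported. Take a rooted graph, the leader $\ddot y_0=u_0$, and offsets with $\ddot h_i=-h_i$. With $v=(y_0,\dot y_0,h,\dot h)$, we have $Q=[1\ 0\ 1\ 0]$, $QE=0$ and $QSE=1$. None of the followers below has an input matrix of full row rank.

**Switching actuator outages.** Consider a double integrator with two parallel actuators and

$$\mathcal G=\{\operatorname{diag}(g_1,g_2):\ 0\le g_1,g_2\le1,\ g_1+g_2\ge\tfrac12\}.$$

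Here $\mathcal V^*=0$, the matrix $X=\operatorname{col}(Q,QS)$ satisfies (C2), and (C1) and (C3′) hold. By Theorem 4, Problem 2 is solvable when the follower measures only its position. Either actuator may fail completely, and the failure may switch between them arbitrarily.

**An unsolvable case.** A triple integrator with position output is controllable, and its regulator equations are solvable. However, $\mathcal V^*=0$, so (C2) forces $X=\operatorname{col}(Q,QS,QS^2)$. The second entry of $XE$ is $1$, so $XE\notin\operatorname{im}B$. No protocol solves Problem 1.

**A follower with a zero.** Let $\mathcal G=\{1\}$ and

$$A=\begin{bmatrix}0&0\\1&a\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad C=[1\ \ 0].$$

Then $\mathcal V^*=\ker C$ and $\mathcal V^*+\operatorname{im}B=\mathbb R^2$, so Problem 1 is solvable for every $a$.

The regulator equations require the leader part $(b_1,b_2)$ of the second row of $X$ to satisfy $ab_1=-1$ and $b_1=ab_2$. They have no solution for $a=0$. For $a\ne0$ we get $b_2\ne0$, so $XE\notin\operatorname{im}B$. The usual hypotheses thus fail for every $a$.

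Since $\mathcal V^g=\mathcal V^*$ for $a<0$ and $\mathcal V^g=0$ otherwise, Problem 2 is solvable exactly when $a<0$. If only $y$ is measured, the proof of Theorem 4 applies with $F=0$. In that case no regular protocol solves Problem 1 for $\bar N\ge1$, even if the follower is minimum phase.

## 5. Conclusion

Prescribed time output formation tracking has been characterized for heterogeneous linear MAS on fixed directed graphs, with matched uncertainties of known bounds. Solvability is decided by rootedness and three local subspace conditions, and one observer-based design succeeds whenever any protocol does. When internal stability is required at every uncertainty level, $\mathcal V_i^*$ is replaced by $\mathcal V_i^g$ and (C3) by (C3′). For regular protocols at every uncertainty level, partial measurement adds exactly strong observability. The feedback is discontinuous, and measurement noise, input saturation and unknown bounds are not treated.
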